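\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathbb X}
\newcommand{\A}{\mathbb A}
\newcommand{\Z}{\mathbb Z}
\newcommand{\D}{\mathbb D}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\norm}[1]{\|#1\|}

\title{Q-Measure-Learning without Smoothing Bias:\\ Almost Sure Convergence with the Exact Minimax Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
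\maketitle

\begin{abstract}
Q-Measure-Learning estimates the action-value function of a continuous state, $\gamma$-discounted Markov decision process from one trajectory. It is known to converge almost surely to a kernel-smoothed surrogate of $Q^*$. We show that a version with two bandwidths converges to $Q^*$ itself, with the optimal rate and the optimal leading constant. Let $Q^*$ be H\"older of any order $s>0$ in $d$ variables. If there are finitely many actions and the transitions satisfy a weak anti-concentration condition, then $\limsup_n(n/\log n)^{s/(2s+d)}\norm{q_n-Q^*}_\infty\le C_\star$ almost surely, and no estimator can guarantee a smaller constant. The number $C_\star$ is the constant of the regression problem in which the optimal value function is given, so it contains no factor $1/(1-\gamma)$. For $s\le1$ we also show that, without anti-concentration, the optimal constant is exactly $C_\star/(1-\gamma)$.
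\end{abstract}

\section{Introduction}
Control problems such as inventory management have continuous states, and often the only data is one run of the system under a behavior policy. For reinforcement learning (RL) in this setting, Wang \cite{W1} proposed \emph{Q-Measure-Learning}. The method attaches a temporal-difference (TD) target to each visited state--action pair and stores the result as a signed measure $\nu_n$. A kernel average, normalized by the empirical measure $\mu_n$, turns $\nu_n$ into a function $q_n$. The main theorem of \cite{W1} states that $q_n$ converges uniformly and almost surely (a.s.) to the fixed point $q^*$ of a smoothed Bellman operator. It gives no rate, and in general $q^*\ne Q^*$. The accompanying bound on $\norm{q^*-Q^*}$ is the smoothing error times the effective horizon $H=1/(1-\gamma)$.

There is a natural benchmark for how much better one could do. If the optimal value function $V^*$ were known, one could form targets with conditional mean exactly $Q^*$, and the task would be nonparametric regression. For an $s$-smooth function of $d$ variables, the best sup-norm error is then a constant multiple of
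\[
\rho_n:=(\log n/n)^{s/(2s+d)} .
\]
The usual contraction argument loses a factor $H$ against this benchmark. We show that for a wide class of dynamics nothing is lost asymptotically.

The design principle is as follows. The logarithm in $\rho_n$ comes from the few places where the noise is unusually large. A TD target reads the current estimate at a random next state, which is rarely such a place. Hence the targets pass on only an \emph{average} error. With the smaller bandwidth $n^{-1/(2s+d)}$, that error is about $n^{-s/(2s+d)}=o(\rho_n)$. We therefore use a small bandwidth to compute targets and a larger one to report the answer.

The results are arranged as follows.
\begin{itemize}[leftmargin=1.5em]
\item Section~\ref{sec:alg} gives the algorithm. As in \cite{W1}, every transition receives one TD target, which is never recomputed.
\item In Section~\ref{sec:conv}, we prove that $q_n\to Q^*$ a.s., at the rate $\rho_n$ up to a logarithm, for finite or continuous actions. For finite actions and transitions without moving atoms, the error is at most $(C_\star+o(1))\rho_n$.
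\item In Section~\ref{sec:opt}, we prove that no estimator improves on $C_\star$. If moving atoms are allowed and $s\le1$, the best constant becomes exactly $HC_\star$.
\end{itemize}

\subsection{Related work}
The sequel \cite{W2} to \cite{W1} proves $\widetilde O(n^{-1/2})$ bounds for a family of methods that includes a version of Q-Measure-Learning. Its limit is again the fixed point of an approximate Bellman operator. Both papers obtain stability from nonexpansive averaging \cite{Gordon}, as does kernel-based RL \cite{OS}.

For $Q^*$ itself, the closest results are for nearest-neighbor methods with $s=1$. Improving on \cite{SX}, Zhao and Lai \cite{ZL} bound the error by a multiple of $Hn^{-1/(d+2)}\log n$ offline and of $H^{(d+3)/(d+2)}n^{-1/(d+2)}\log n$ online. For bounded rewards and a compact state space, their hypotheses imply all of ours. In that setting Theorem~\ref{thm:main} removes the horizon factor, lowers the power of the logarithm and identifies the constant. Higher smoothness is treated in \cite{MMPR} with a generative model and a smooth Bellman operator, with a constant exponential in the horizon. Minimax exponents are also known for policy evaluation \cite{CQ} and for the policy loss of fitted Q-iteration under Bellman completeness \cite{HCK}. We know of no earlier exact constant for estimating $Q^*$ on a continuous space.

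Exact sup-norm constants in regression are due to Korostelev \cite{Kor} and Donoho \cite{Don}, and to \cite{Ber,Gai} for random designs. We take from this literature the choice of a least-energy peak as the kernel and the lower bound by many bumps. Undersmoothing a pilot in order to match an oracle is an idea from additive models \cite{HM}. Freezing the targets over fresh batches is standard in fitted value iteration \cite{MS}. The main new step here is Proposition~\ref{prop:targets}, which shows that bootstrapping through the Bellman maximum has only a lower-order effect.

\section{Notations and Assumptions}
The state space $\X$ is a compact subset of a Euclidean space. The action space $\A$ is either finite or a compact subset of a Euclidean space, and $\Z=\X\times\A$. Put $\D=\X$ for finite $\A$ and $\D=\Z$ otherwise, so that $\D\subset\R^d$ for some $d\ge1$. Thus $\Z$ consists of finitely many copies of $\D$, called \emph{sheets}. All smoothing is done within a sheet. We write $|B|$ for Lebesgue measure, $V_d$ for the volume of the unit ball, $\norm\cdot$ for the sup norm, and $\D(z,r)=\{u\in\D:|u-z|\le r\}$.

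The data are $Z_n=(X_n,A_n)$ and the rewards $R_n$, with natural filtration $(\cF_n)$. Given $\cF_{n-1}$, the law of $(R_n,X_n)$ depends only on $Z_{n-1}$, and $X_n\sim P(\cdot|Z_{n-1})$. The action is then drawn as $A_n\sim\pi_b(\cdot|X_n)$. Let $P_b$ be the kernel of the chain $(Z_n)$.

\begin{assumption}[Bounded and continuous model]\label{a:model}
We have $|R_n|\le1$, the mean reward $r$ is continuous, and $P$ is weakly continuous.
\end{assumption}

For $\gamma\in(0,1)$, the Bellman equation $Q^*=r+\gamma PV^*$ with $V^*=\max_aQ^*(\cdot,a)$ then has a unique continuous solution, and $\norm{Q^*}\le H$. Let $\Pi$ denote clipping to $[-H,H]$.

\begin{assumption}[Ergodicity and coverage]\label{a:erg}
The chain $(Z_n)$ is uniformly ergodic with invariant law $\mu_b$. There are $p,v_\wedge,r_0>0$ such that $\mu_b(B)\ge p|B|$ for every Borel subset $B$ of a sheet, and $|\D(z,r)|\ge v_\wedge V_dr^d$ for all $z\in\D$ and $r\le r_0$.
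\end{assumption}

Fix $s>0$. The word \emph{polynomial} will mean a polynomial of degree at most $\ell=\lceil s\rceil-1$. Let $\Sigma(L)$ be the set of $f:\D\to\R$ such that for every $z\in\D$ some polynomial $T_z$ satisfies
\[
|f(u)-T_z(u)|\le L|u-z|^s\qquad\text{for all }u\in\D .
\]
This set is convex, symmetric and invariant under adding constants. For $s\le1$ it is the usual H\"older ball.

\begin{assumption}[Smoothness]\label{a:smooth}
On each sheet, $Q^*\in\Sigma(L)$, where $L>0$.
\end{assumption}

For $s\le1$, these assumptions follow from those that \cite{W1} uses to relate its limit to $Q^*$. We do not need its upper bound on the density of $\mu_b$. The sharp result uses one more condition.

\begin{assumption}[Finite actions, no moving atoms]\label{a:diff}
The set $\A$ is finite. There are a finite measure $\lambda$ on $\X$ and $c_P<\infty$ such that
\[
P(F|z)\le\lambda(F)+c_P/\log(1/\delta)
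\]
for all $z\in\Z$, all $\delta\in(0,1/2]$ and all Borel $F\subset\X$ of diameter at most $\delta$.
\end{assumption}

\begin{remark}
Assumption~\ref{a:diff} holds if all the laws $P(\cdot|z)$ are bounded by one finite measure. This covers the transition densities of \cite{ZL}. It also covers the inventory dynamics of \cite{W1}, where $\lambda$ charges the interior, the edges and the corners of the square. Degenerate noise is allowed too: it suffices that one coordinate of the next state has a uniformly bounded density. The algorithm does not use $\lambda$ or $c_P$.
\end{remark}

Define the \emph{ideal targets} and their noise by
\[
Y_n^\circ=R_n+\gamma V^*(X_n)\in[-H,H],\qquad \xi_n=Y_n^\circ-Q^*(Z_{n-1}).
\]
Then $\E[\xi_n|\cF_{n-1}]=0$. Let $\sigma^2>0$ be a uniform bound on $\E[\xi_n^2|\cF_{n-1}]$, and fix a number $\upsilon\ge\sigma^2/p$.

\subsection{The Constant $C_\star$}
Call $f$ \emph{admissible for $(z,h)$} if $f\in\Sigma(h^{-s})$ and $f(z)=1$. The least energy of such a peak is
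\[
\cE_h(z)=\inf\Big\{h^{-d}\int_\D f^2:\ f\text{ admissible for }(z,h)\Big\}.
\]
The function $\cE_h$ is upper semicontinuous, since it is the infimum over $f\in\Sigma(h^{-s})$ of the continuous functions $z\mapsto h^{-d}\int(f-f(z)+1)^2$. The next lemma is proved in Appendix~\ref{app:det}.

\begin{lemma}[Localized peaks]\label{l:peak}
There are constants $0<c_\cE\le C_\cE$ and $C$, and a function $\varepsilon(\omega)\to0$ as $\omega\to\infty$, with the following properties for all $z\in\D$ and $h\le r_0$.
\begin{enumerate}[label=(\alph*)]
\item $c_\cE\le\cE_h(z)\le C_\cE$.
\item For all large $\omega$, some admissible $f$ vanishes outside $\D(z,\omega h)$ and satisfies $|f|\le C$ and $h^{-d}\int f^2\le\cE_h(z)+\varepsilon(\omega)$.
\end{enumerate}
\end{lemma}

\begin{definition}
Let
\[
G=\inf\Big\{t>0:\ \limsup_{h\downarrow0}\,h^{-d}\int_\D h^{t\cE_h(z)}dz<\infty\Big\},\qquad
C_\star=L^{\frac d{2s+d}}\Big(\frac{2G\upsilon}{2s+d}\Big)^{\frac s{2s+d}}.
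\]
\end{definition}

The number $G$ depends only on $\D$ and $s$, and it lies in $[d/C_\cE,d/c_\cE]$. For $s\le1$, every admissible $f$ satisfies $|f|\ge K_{z,h}$, where
\[
K_{z,h}(u):=(1-|u-z|^s/h^s)_+ .
\]
Since $K_{z,h}$ is itself admissible, $\cE_h(z)=h^{-d}\int_\D K_{z,h}^2$. Away from the boundary this equals $e_0=2s^2V_d/((d+s)(d+2s))$.

Suppose in addition that $\D$ is a box. The points within distance $h$ of exactly $i$ facets have volume of order $h^i$. On them $\cE_h\ge2^{-i}e_0$, and for each $\eta>0$ we have $\cE_h\le2^{-i}e_0+\eta$ on a fraction of them that is bounded away from zero. Hence $G=\max_{0\le i\le d}2^i(d-i)/e_0=2^{d-1}/e_0$, and
\[
C_\star=L^{\frac d{2s+d}}\Big(\frac{2^{d-1}(d+s)\,\upsilon}{s^2V_d}\Big)^{\frac s{2s+d}}.
\]
For $d=1$ this is Korostelev's constant \cite{Kor}.

\section{Algorithm and Implementation}\label{sec:alg}
\subsection{Two Reconstruction Maps}
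Let $\cB(b)$ be the Voronoi partition of each sheet generated by a maximal $b$-separated subset of $\D$, with ties broken in a fixed order. Every cell has diameter at most $2b$. For $b\le r_0$, its volume is of order $b^d$. Given such a partition, $B_z$ is the cell containing $z$, and $\cN_r(z)$ is the set of cells in the same sheet at distance at most $r$ from $B_z$. For $r\ge b$ there are $O((r/b)^d)$ such cells, of total volume $O(r^d)$.

For a finite measure $\mu$ charging every cell, a signed measure $\nu$ and a function $f$, write
\[
y_B=\nu(B)/\mu(B),\qquad f^\mu_B=\mu[f\1_B]/\mu(B).
\]
The two maps below return $0$ wherever their formulas are undefined. Almost surely this happens at only finitely many iterations.

\paragraph{The pilot map.} Use the partition $\cB(b)$ and a number $\Lambda\ge1$. Let $T$ be the polynomial minimizing $\sum_{B\in\cN_{\Lambda b}(z)}|B|(y_B-T^\mu_B)^2$, and set
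\[
\Psi^b_\mu[\nu](z)=y_{B_z}+T(z)-T^\mu_{B_z}.
\]
For $s\le1$ this is simply the cell average $y_{B_z}$. For $s>1$, an ordinary local polynomial fit can have norm larger than $1/\gamma$. Here the fit supplies only the variation inside one cell, and the norm stays close to one.

\begin{lemma}[Stability of the pilot]\label{l:pilot}
There is $C_0=C_0(s,d,v_\wedge)$ such that, for $\Lambda=C_0H$ and $\Lambda b\le r_0$, the minimizer $T$ is unique and every $f\in\Sigma(L)$ satisfies
\[
|\Psi^b_\mu[\nu](z)-f(z)|\le\gamma^{-1/2}\Big(L(\Lambda+4)^sb^s+\max_{B\in\cN_{\Lambda b}(z)}|y_B-f^\mu_B|\Big).
\]
\end{lemma}
The proof is in Appendix~\ref{app:det}. We use this $\Lambda$ from now on.

\paragraph{The readout map.} Fix $\omega=\omega_h\ge1$ with $\omega_h\to\infty$ and $\omega_h=o(\log\log(1/h))$ as $h\downarrow0$. Use the partition $\cB(he^{-\omega})$ and the inner product
\[
\langle x,y\rangle_z=h^{-d}\sum_{B\in\cN_{\omega h}(z)}|B|\,x_By_B ,
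\]
whose norm we denote by $\norm\cdot_z$. For $s\le1$, let $\psi_z$ be the vector with entries $\psi_{z,B}=\inf_BK_{z,h}$. For $s>1$, let $\psi_z$ be the point of least norm in the closure of the convex set $\{f^\mu:f\text{ admissible for }(z,h)\}$. In both cases
\begin{equation}\label{e:proj}
\langle\psi_z,f^\mu\rangle_z\ge\norm{\psi_z}_z^2\qquad\text{for every admissible }f .
\end{equation}
In the first case this holds because $f^\mu_B\ge\psi_{z,B}$ whenever $\psi_{z,B}>0$. In the second it is the projection theorem. Define
\[
\Phi^h_\mu[\nu](z)=\frac{\langle\psi_z,y\rangle_z}{\langle\psi_z,1\rangle_z}
=\frac{\int\kappa(z,u)\nu(du)}{\int\kappa(z,u)\mu(du)},\qquad
\kappa(z,u)=\frac{|B_u|\,\psi_{z,B_u}}{\mu(B_u)},
\]
where $\psi_{z,B}=0$ for $B\notin\cN_{\omega h}(z)$. This is the reconstruction formula of \cite{W1} with a different kernel.

\begin{lemma}[Error of the readout]\label{l:read}
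Put $\cE_h(B)=\sup_B\cE_h$. The following hold for all small $h$.
\begin{enumerate}[label=(\alph*)]
\item $\norm{\psi_z}_z^2\ge\cE_h(B_z)-o(1)$ as $h\downarrow0$, uniformly in $z$ and $\mu$.
\item $\langle\psi_z,1\rangle_z\ge\norm{\psi_z}_z^2>0$, and every $f\in\Sigma(L)$ satisfies
\[
|\Phi^h_\mu[\nu](z)-f(z)|\le\max\big\{Lh^s,\ \norm{y-f^\mu}_z/\norm{\psi_z}_z\big\}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is proved in Appendix~\ref{app:det}, and it gives $\psi_z\neq0$. The two functions $1\pm(f-f(z))/(Lh^s)$ are admissible, so \eqref{e:proj} yields
\[
|\langle\psi_z,f^\mu-f(z)\rangle_z|\le Lh^s\big(\langle\psi_z,1\rangle_z-\norm{\psi_z}_z^2\big).
\]
Thus $\tau=\norm{\psi_z}_z^2/\langle\psi_z,1\rangle_z$ lies in $(0,1]$. By Cauchy--Schwarz, the error is at most $(1-\tau)Lh^s+\tau\norm{y-f^\mu}_z/\norm{\psi_z}_z$.
\end{proof}

\subsection{Q-Measure-Learning with Two Bandwidths}
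Divide time into consecutive blocks $I_j=\{n_{j-1}+1,\dots,n_j\}$, $j\ge1$, where $n_0=0$ and $I_j$ has length $m_j=\lceil\gamma^{-j}\rceil$. The pilot bandwidth is $b_j=m_j^{-1/(2s+d)}$. For $n\ge2$, the readout bandwidth $h_n$ is the largest element of the grid $\{e^{-\sqrt i}:i\ge1\}$ with $Lh_n^s\le C_\star\rho_n$. Ratios of consecutive grid points tend to one, so
\begin{equation}\label{e:balance}
L^2h_n^{2s}\ \sim\ C_\star^2\rho_n^2\ \sim\ \frac{2G\upsilon\log(1/h_n)}{nh_n^d}.
\end{equation}

Start from $\tilde q_0=0$ and $\mu_0=\nu_0=0$. At each time $n\in I_{j+1}$, $j\ge0$, do the following.
\begin{enumerate}
\item Observe $(R_n,X_n,A_n)$ and form the target $Y_n=R_n+\gamma\tilde v_j(X_n)$, where $\tilde v_j(x)=\sup_a\Pi(\tilde q_j(x,a))$.
\item Update the two measures:
\[
\nu_n=(1-\tfrac1n)\nu_{n-1}+\tfrac1nY_n\delta_{Z_{n-1}},\qquad
\mu_n=(1-\tfrac1n)\mu_{n-1}+\tfrac1n\delta_{Z_{n-1}}.
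\]
\item If $n=n_{j+1}$, set $\tilde q_{j+1}=\Psi^{b_{j+1}}_\mu[\nu]$ with $\mu=\sum_{k\in I_{j+1}}\delta_{Z_{k-1}}$ and $\nu=\sum_{k\in I_{j+1}}Y_k\delta_{Z_{k-1}}$.
\end{enumerate}
The estimate at time $n$ is $q_n=\Phi^{h_n}_{\mu_n}[\nu_n]$.

The pilot $\tilde q_j$ has $O(b_j^{-d})=o(m_j)$ polynomial pieces, each found from a least-squares problem of bounded size. Suppose that $\A$ is finite, the partitions are given, and locating a cell counts as one operation. Then $n$ iterations cost $O(n)$ operations in total, against $O(n^2)$ in \cite{W1}. The readout is needed only when $q_n$ is queried. It is explicit for $s\le1$. For $s>1$ it involves a convex problem whose cost we do not analyze.

\section{Convergence}\label{sec:conv}
In this section, $C$ and the implicit constants may depend on the problem, including $\gamma$. They do not depend on the time, the block or the cell.

\subsection{Two Concentration Bounds}
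Both lemmas of this subsection are proved in Appendix~\ref{app:conc}. Put $t_b=1+\sum_{i\ge0}\sup_z\norm{P_b^i(z,\cdot)-\mu_b}_{\rm TV}$, which is finite by uniform ergodicity.

\begin{lemma}\label{l:markov}
Let $F:\Z^2\to[0,1]$ be measurable and $\bar F=\iint F(z,z')P_b(z,dz')\mu_b(dz)$. For $n\ge0$, $m\ge1$, $x>0$ and $\eta\in(0,1]$,
\[
\PP\Big(\Big|\sum_{k=n+1}^{n+m}F(Z_{k-1},Z_k)-m\bar F\Big|>\eta m\bar F+\frac{4t_bx}\eta\ \Big|\ \cF_n\Big)\le4e^{-x}.
\]
The function $F$ may be chosen $\cF_n$-measurably.
\end{lemma}

For a cell $B$ of the readout partition at time $n$, let
\[
N_n(B)=\sum_{k\le n}\1_B(Z_{k-1}),\qquad S_n(B)=\sum_{k\le n}\1_B(Z_{k-1})\xi_k .
\]
For $B\in\cB(b_j)$, let $\tilde N_j(B)$ and $\tilde S_j(B)$ be the corresponding sums over $k\in I_j$. Put $M_j(B)=\tilde S_j(B)/\tilde N_j(B)$, with $0/0=0$.

Since $e^{d\omega_{h_n}}=(\log n)^{o(1)}$, readout cells and pilot cells eventually satisfy, respectively,
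\begin{equation}\label{e:mass}
n\mu_b(B)\ge n^{2s/(2s+d)}\qquad\text{and}\qquad m_j\mu_b(B)\ge b_j^{-2s}/C .
\end{equation}
Apply Lemma~\ref{l:markov} with $x=4\log n$ and $x=4\log m_j$, respectively. A union bound over the cells and the Borel--Cantelli lemma give
\begin{equation}\label{e:counts}
\max_B\Big|\frac{N_n(B)}{n\mu_b(B)}-1\Big|\to0,\qquad
\max_B\Big|\frac{\tilde N_j(B)}{m_j\mu_b(B)}-1\Big|\to0\qquad\text{a.s.}
\end{equation}
Let $\mathcal G_j$ be the event that the second maximum is at most $1/2$.

\begin{lemma}[Weighted noise]\label{l:chi}
For all large $j$, all deterministic weights $w_B\ge0$ and all $x>0$,
\[
\PP\Big(\mathcal G_j\cap\Big\{\sum_{B\in\cB(b_j)}w_BM_j(B)^2>Cb_j^{2s}\big(\norm w_1+x\norm w_\infty\big)\Big\}\Big)\le e^{-x}.
\]
\end{lemma}
Here $x$ multiplies only the largest weight. A union bound over many spread-out weight vectors therefore costs very little.

\subsection{Almost sure convergence}
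\begin{theorem}[Sharp convergence to $Q^*$]\label{thm:main}
Let $s>0$, and let Assumptions~\ref{a:model}--\ref{a:smooth} hold.
\begin{enumerate}[label=(\alph*)]
\item Almost surely, $\norm{q_n-Q^*}=O(n^{-s/(2s+d)}\log n)$, and $\nu_n[g]\to\mu_b[Q^*g]$ uniformly over $g$ in compact subsets of $C(\Z)$.
\item If Assumption~\ref{a:diff} also holds, then almost surely
\[
\limsup_{n\to\infty}\Big(\frac n{\log n}\Big)^{\frac s{2s+d}}\norm{q_n-Q^*}\le C_\star .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Part (a) implies that $\nu_n$ converges to $Q^*\mu_b$ in the Gaussian-kernel metric of \cite{W1}. Both conclusions of the main theorem there thus hold with $Q^*$ in place of the smoothed limit.

In (b), the discount factor enters only through $L$ and $\sigma$, as it would if $V^*$ were known. The statement is asymptotic: the remainder depends on $H$ and is smaller than $\rho_n$ only by a power of $\log n$. The tuning uses $s$, $L$ and $\upsilon$.
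\end{remark}

We prove the theorem by comparing $q_n$ with the oracle $q_n^\circ$, defined in the same way with $Y_k^\circ$ in place of $Y_k$.

\begin{proposition}[Error of the oracle]\label{prop:oracle}
Under Assumptions~\ref{a:model}--\ref{a:smooth}, $\limsup_n\norm{q_n^\circ-Q^*}/\rho_n\le C_\star$ a.s.
\end{proposition}
\begin{proof}
Fix $t>G$ and $\eta\in(0,1)$. For a small grid value $h$ used by the algorithm, let $\bar n$ be the last time with $h_n=h$. By \eqref{e:balance}, $n/\bar n\to1$ uniformly over the times with $h_n=h$, as $h\downarrow0$.

Fix a readout cell $B_0$. The window $\cN=\cN_{\omega h}(z)$ is the same for all $z\in B_0$, and it has $O((\omega e^\omega)^d)=o(\log(1/h))$ cells. So the Euclidean unit sphere of $\R^{\cN}$ has an $\eta$-net with at most $(3/\eta)^{\#\cN}=h^{-o(1)}$ points. For a net point $u$, consider the martingale
\[
U_n=\sum_{B\in\cN}\frac{u_BS_n(B)}{\sqrt{\bar n\mu_b(B)}},
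\qquad\text{which satisfies}\qquad
\langle U\rangle_n\le\sigma^2\max_{B\in\cN}\frac{N_n(B)}{\bar n\mu_b(B)} .
\]
Here the partition is held fixed as $n$ varies. By \eqref{e:mass}, the increments are bounded by $\Delta=2H\bar n^{-s/(2s+d)}$. Freedman's inequality \cite{Fre} states that
\[
\PP(\exists n:\ U_n\ge x,\ \langle U\rangle_n\le v)\le\exp\big(-x^2/(2v+2\Delta x)\big).
\]
Take $v=(1+\eta)\sigma^2$ and $x^2=2(1+2\eta)\sigma^2t\,\cE_h(B_0)\log(1/h)$. Since $\Delta x\to0$, the probability is at most $h^{t\cE_h(B_0)}$ for small $h$.

Now sum over net points and cells. Using $|B_0|\ge h^{d+o(1)}$, the total is at most
\[
h^{-o(1)}\sum_{B_0}\frac1{|B_0|}\int_{B_0}h^{t\cE_h(z)}dz\le h^{-d-o(1)}\int_\D h^{t\cE_h(z)}dz\le h^{(t-G)c_\cE/2-o(1)}.
\]
The last step uses the definition of $G$ at $(t+G)/2$ and Lemma~\ref{l:peak}(a). The bound is summable over the grid. By \eqref{e:counts}, the condition $\langle U\rangle_n\le v$ eventually holds at all times with $h_n=h$. Hence a.s., for all large $n$ and all $B_0$, with $h=h_n$,
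\[
\sum_{B\in\cN}\frac{S_n(B)^2}{\bar n\mu_b(B)}\le\frac{x^2}{(1-\eta)^2}.
\]
Let $\zeta_B=S_n(B)/N_n(B)$. From $|B|\le\mu_b(B)/p$, \eqref{e:counts} and Lemma~\ref{l:read}(a), we obtain, uniformly in $z$,
\[
\frac{\norm\zeta_z^2}{\norm{\psi_z}_z^2}\le(1+o(1))\,\frac{1+2\eta}{(1-\eta)^2}\cdot\frac{2t\upsilon\log(1/h_n)}{nh_n^d}.
\]
For the ideal targets, $y-(Q^*)^{\mu_n}=\zeta$. Apply Lemma~\ref{l:read}(b) and \eqref{e:balance}, and let $t\downarrow G$ and $\eta\downarrow0$ along sequences.
\end{proof}

\begin{proposition}[The targets are nearly ideal]\label{prop:targets}
Let Assumptions~\ref{a:model}--\ref{a:smooth} hold. Put $\epsilon_j=b_j^s\sqrt{\log(j+1)}$ if Assumption~\ref{a:diff} holds, and $\epsilon_j=b_j^s\sqrt j$ otherwise. Almost surely, uniformly over $n\in I_{j+1}$ and the readout cells $B$ at time $n$,
\[
\frac1{N_n(B)}\sum_{k\le n}\1_B(Z_{k-1})|Y_k-Y_k^\circ|=O(\epsilon_j)\qquad\text{as }j\to\infty .
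\]
\end{proposition}
\begin{proof}
Let $J=\lceil2+d/s\rceil$. Let $\mathcal A_j$ consist of the cells of $\cB(b_{j+1})$ and of all readout cells used up to time $n_{Jj}$. This is a deterministic family of $e^{O(j)}$ sets. Define
\[
\pi_{B'}(\cdot)=\frac1{\mu_b(B')}\int_{B'}P(\cdot|z)\mu_b(dz)\quad(B'\in\mathcal A_j),\qquad
\overline M_j(x)=\max_{a}\ \max_{B\in\cN_{\Lambda b_j}(x,a)}|M_j(B)| .
\]

\textbf{Step 1: the pilot noise at a typical next state.} We claim that a.s., for all large $j$,
\begin{equation}\label{e:typical}
\max_{B'\in\mathcal A_j}\pi_{B'}[\overline M_j]\le C\epsilon_j .
\end{equation}
Apply Lemma~\ref{l:chi} to each coordinate vector $w$, with $x$ a large multiple of $j$. Together with \eqref{e:counts} and Borel--Cantelli, this gives $\norm{\overline M_j}\le Cb_j^s\sqrt j$ eventually. That proves the claim without Assumption~\ref{a:diff}.

Now let Assumption~\ref{a:diff} hold. For $B\in\cB(b_j)$, let $B^+$ be the set of states $x$ such that $B\in\cN_{\Lambda b_j}(x,a)$ for some $a$. Each $B^+$ has diameter $O(b_j)$, and each state belongs to $O(1)$ of these sets. Also $\overline M_j^2\le\sum_BM_j(B)^2\1_{B^+}$. Since $\log(1/b_j)$ is of order $j$, Assumption~\ref{a:diff} gives
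\[
\pi_{B'}(B^+)\le\lambda(B^+)+w^{B'}_B,\qquad\text{where }w^{B'}_B:=\min\{\pi_{B'}(B^+),\,C/j\}.
\]
Therefore
\[
\pi_{B'}[\overline M_j^2]\le\sum_B\lambda(B^+)M_j(B)^2+\sum_Bw^{B'}_BM_j(B)^2 .
\]
The weights in the first sum have bounded total mass and do not depend on $B'$. By Lemma~\ref{l:chi} with $x=2\log(j+1)$, that sum is eventually $O(b_j^{2s}\log(j+1))$.

In the second sum, $\norm{w^{B'}}_1=O(1)$ and $\norm{w^{B'}}_\infty=O(1/j)$. Take $x=j+\log\#\mathcal A_j=O(j)$ and a union bound over $B'$. This sum is then eventually $O(b_j^{2s})$ for all $B'$ at once. Jensen's inequality gives \eqref{e:typical}.

\textbf{Step 2: passing to the observed next states.} The function $\overline M_j$ is $\cF_{n_j}$-measurable and bounded by $2H$. Apply Lemma~\ref{l:markov} on the block $I_{j+1}$ to $\1_{B'}(z)$ and to $\1_{B'}(z)\overline M_j(x')/(2H)$, where $z'=(x',a')$. Use $\eta=1$ and $x=j+\log\#\mathcal A_j$. By \eqref{e:typical}, a.s.\ for all large $j$ and all $B'\in\mathcal A_j$,
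\begin{equation}\label{e:block}
\begin{aligned}
\sum_{k\in I_{j+1}}\1_{B'}(Z_{k-1})&\le C\big(m_j\mu_b(B')+j\big),\\
\sum_{k\in I_{j+1}}\1_{B'}(Z_{k-1})\overline M_j(X_k)&\le C\big(m_j\mu_b(B')\epsilon_j+j\big).
\end{aligned}
\end{equation}

\textbf{Step 3: a contraction for averaged errors.} Let $e_j=|\tilde v_j-V^*|\le2H$ and
\[
D_j=\max_{B\in\cB(b_j)}\frac1{\tilde N_j(B)}\sum_{k\in I_j}\1_B(Z_{k-1})e_{j-1}(X_k).
\]
For $k\in I_j$ we have $Y_k=Q^*(Z_{k-1})+\xi_k+\gamma(\tilde v_{j-1}-V^*)(X_k)$. The measures of block $j$ therefore satisfy $|y_B-(Q^*)^\mu_B|\le|M_j(B)|+\gamma D_j$. Clipping and maximizing over actions do not increase errors, so for large $j$ Lemma~\ref{l:pilot} gives
\begin{equation}\label{e:point}
e_j(x)\le Cb_j^s+\gamma^{-1/2}\overline M_j(x)+\gamma^{1/2}D_j\qquad\text{for all }x\in\X.
\end{equation}
Average this inequality over the transitions of block $j+1$ that start in a given cell of $\cB(b_{j+1})$. By \eqref{e:mass}, \eqref{e:counts} and \eqref{e:block},
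\[
D_{j+1}\le\gamma^{1/2}D_j+C\epsilon_j+Cjb_j^{2s}\le\gamma^{1/2}D_j+C\epsilon_j .
\]
Since $\epsilon_j/\epsilon_{j+1}\to\gamma^{-s/(2s+d)}<\gamma^{-1/2}$, it follows that $D_j=O(\epsilon_j)$.

\textbf{Step 4: summing over blocks.} Let $n\in I_{j+1}$, so that $n$ is of order $m_j$. Let $B$ be a readout cell at time $n$, and put $i_0=\lceil(j+1)/J\rceil$. Then $B\in\mathcal A_i$ for every $i\ge i_0$. For $k\in I_{i+1}$ we have $|Y_k-Y_k^\circ|\le e_i(X_k)$. By \eqref{e:block}, \eqref{e:point} and Step 3,
\[
\sum_{k\le n}\1_B(Z_{k-1})|Y_k-Y_k^\circ|\le2Hn_{i_0}+\sum_{i=i_0}^jO\big(m_i\mu_b(B)\epsilon_i+i\big)
=O\big(n^{1/J}+n\mu_b(B)\epsilon_j\big),
\]
because $m_i\epsilon_i$ grows geometrically. Divide by $N_n(B)$ and use \eqref{e:mass} and \eqref{e:counts}. As $1/J\le s/(2s+d)$, the first term contributes $O(n^{-s/(2s+d)})=O(\epsilon_j)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
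Let $n\in I_{j+1}$, and let $y$ and $y^\circ$ be the vectors of cell averages of the actual and ideal targets. By Cauchy--Schwarz, Lemma~\ref{l:read} and Proposition~\ref{prop:targets},
\[
|q_n(z)-q_n^\circ(z)|\le\norm{y-y^\circ}_z/\norm{\psi_z}_z=O\big(\omega_{h_n}^{d/2}\epsilon_j\big)
\]
uniformly in $z$. Here $j$ is of order $\log n$, $b_j^s$ is of order $n^{-s/(2s+d)}$, and $\omega_{h_n}=o(\log\log n)$. The right side is thus always $O(n^{-s/(2s+d)}\log n)$. Under Assumption~\ref{a:diff} it is
\[
O\big(n^{-s/(2s+d)}(\log\log n)^{(d+1)/2}\big)=o(\rho_n).
\]
Proposition~\ref{prop:oracle} now gives both bounds on $\norm{q_n-Q^*}$.

Summing Proposition~\ref{prop:targets} over cells gives $n^{-1}\sum_{k\le n}|Y_k-Y_k^\circ|\to0$. For fixed $g\in C(\Z)$, Lemma~\ref{l:markov} and the strong law for bounded martingale differences then give $\nu_n[g]\to\mu_b[Q^*g]$ a.s. Since $\norm{\nu_n}_{\rm TV}\le H$, convergence on a countable dense set implies uniform convergence on compact sets.
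\end{proof}

\section{Optimality of the Constant}\label{sec:opt}
Fix $\gamma,s,L,\upsilon$, a state space satisfying the volume condition in Assumption~\ref{a:erg}, and a finite set of at least two actions. Let $\mathfrak M$ be the class of problems (model and behavior policy) that satisfy Assumptions~\ref{a:model}--\ref{a:smooth} with $\sigma^2/p\le\upsilon$. Let $\mathfrak M_0$ be the subclass that also satisfies Assumption~\ref{a:diff}.

The \emph{optimal constant} of a class is the infimum of all $c$ for which some sequence of estimators $\hat q_n$, based on the first $n$ transitions, satisfies $\limsup_n\norm{\hat q_n-Q^*}/\rho_n\le c$ a.s.\ on every problem in the class.

\begin{theorem}[Exact constants]\label{thm:opt}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For every $s>0$, the optimal constant of $\mathfrak M_0$ is $C_\star$.
\item For $0<s\le1$, the optimal constant of $\mathfrak M$ is $C_\star/(1-\gamma)$.
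\end{enumerate}
Both infima are attained. For any smaller $c$ and any sequence of estimators, some fixed problem in the class has $\limsup_n\norm{\hat q_n-Q^*}/\rho_n>c$ a.s.
\end{theorem}

\begin{remark}
Part (b) shows that the condition on $P$ cannot be dropped from Theorem~\ref{thm:main}(b), whatever the algorithm. The estimator attaining (b) recomputes its targets. We have not determined the optimal constant for continuous actions, or that of $\mathfrak M$ for $s>1$. To obtain one fixed hard problem, we superpose bumps at many scales, a device used for individual lower bounds in regression \cite{AGK}.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
\textbf{Upper bounds.} For (a), use Theorem~\ref{thm:main}. For (b), the readout weights are nonnegative. Hence the map sending a bounded function $q$ to the readout of the targets $R_k+\gamma\max_aq(X_k,a)$, $k\le n$, is a $\gamma$-contraction, as in \cite{OS}. It sends $Q^*$ to $q_n^\circ$. Its fixed point therefore satisfies $\norm{\hat q_n-Q^*}\le H\norm{q_n^\circ-Q^*}$, and Proposition~\ref{prop:oracle} applies.

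For the lower bounds, fix $\eta\in(0,1)$ and $0<t<G$. Put $\beta=1$ in case (a) and $\beta=H$ in case (b).

\textbf{Step 1: one bump.} To a center $x$ and a scale $h\le r_0$ we attach a value profile $\phi$ and a reward profile $g$. In case (a), take $\phi=g=Lh^sf$, where $f$ comes from Lemma~\ref{l:peak}(b) with a fixed $\omega$ such that $\varepsilon(\omega)\le\eta c_\cE$. In case (b), take
\[
\phi=L(Hh^s-|\cdot-x|^s)_+,\qquad g=Lh^sK_{x,h}=(\phi-\gamma\phi(x))_+,\qquad\omega=H^{1/s}.
\]
In both cases the profiles vanish outside $\D(x,\omega h)$ and are bounded by $C_1Lh^s$ for a constant $C_1$. Moreover,
\begin{equation}\label{e:bump}
\phi\in\Sigma(L),\qquad\phi(x)=\beta Lh^s,\qquad\int g^2\le(1+\eta)L^2h^{2s+d}\cE_h(x).
\end{equation}

\textbf{Step 2: placing the bumps.} Let $\Gamma=\omega+(C_1/\eta)^{1/s}$. Since $t<G$ and $\X$ is compact, there is a point $x_*$ such that
\[
\limsup_{h\downarrow0}\,h^{-d}\int_{\D(x_*,\delta)}h^{t\cE_h(x)}dx=\infty\qquad\text{for every }\delta>0 .
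\]
Given $\delta$ and $h$, select centers in $\D(x_*,\delta)$ one at a time. A point is eligible while it is farther than $2\Gamma h$ from all selected centers. Each time, select an eligible point at which $h^{t\cE_h}$ is at least half its supremum over the eligible points. When no eligible point remains, the normalized integral above is at most $2V_d(2\Gamma)^d\sum_ih^{t\cE_h(x_i)}$. The closed balls of radius $\Gamma h$ around the centers are disjoint. At most one of them contains $x_*$, and we discard its center.

Carry this out for levels $l=1,2,\dots$. At each level take $\delta$ and $h$ so small that the new balls miss all earlier ones. We can choose the scale $h\le2^{-l}$ of level $l$ as small as we like, and such that
\begin{equation}\label{e:many}
\sum_{i\text{ in level }l}h^{t\cE_h(x_i)}\ge l .
\end{equation}
Write $h_{(i)},\phi_i,g_i$ for the scale and profiles at $x_i$. For signs $\theta_i\in\{-1,1\}$, put
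\[
\phi_\theta=\frac1{1+\eta}\sum_i\theta_i\phi_i,\qquad g_\theta=\frac1{1+\eta}\sum_i\theta_ig_i .
\]
Both are continuous, since the terms have disjoint supports and tend to zero uniformly.

We check that $\phi_\theta\in\Sigma(L)$. At a point $z$ of $\D(x_i,\Gamma h_{(i)})$, approximate $\sum_{i'}\theta_{i'}\phi_{i'}$ by the polynomial of $\theta_i\phi_i$ at $z$. At any other $z$, use the zero polynomial. At a point $u$, at most one further bump $\phi_{i'}$ is nonzero. For that bump $|u-z|\ge(\Gamma-\omega)h_{(i')}$, so $|\phi_{i'}(u)|\le\eta L|u-z|^s$. The factor $1/(1+\eta)$ absorbs this term.

\textbf{Step 3: the problems.} Let $U$ be the uniform law on $\X$. The behavior policy ignores the state. It plays a distinguished action $1$ with a small probability $\pi\le1/\#\A$, and otherwise plays one of the remaining actions uniformly. Set
\[
p=\pi(1-\pi)/|\X|,\qquad\sigma^2=\upsilon p,\qquad\sigma_0=(1-\pi)\sigma .
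\]
We take $\pi$ so small that $\sigma\le1$ and \eqref{e:info} below holds. We then take all scales so small that $C_1Lh^s\le\pi\sigma$.

Every action other than $1$ draws the next state from $U$. It pays $1$ in case (a) and $-1$ in case (b). Action $1$ pays $\pm\sigma_0$ with mean $g_\theta(x)$, independently of the next state. Its transition kernel $P_1$ is as follows.

In case (a), $P_1(\cdot|x)=U$. Then $V^*=H$ and $Q^*(\cdot,1)=\gamma H+\phi_\theta$. Assumption~\ref{a:diff} holds with $\lambda=U$.

In case (b), the state jumps from $x$ to $x_i$ with probability
\[
\tau_i(x)=\min\Big\{1,\ \frac{(1-\gamma)\phi_i(x)}{\gamma(\phi_i(x_i)-\phi_i(x))}\Big\},\qquad\tau_i(x_i)=1,
\]
and otherwise stays at $x$. For continuous $F$, the series $P_1F=F+\sum_i\tau_i(F(x_i)-F)$ converges uniformly, so $P_1$ is weakly continuous. By construction, $\gamma P_1\phi_i=\min\{\phi_i,\gamma\phi_i(x_i)\}=\phi_i-g_i$. Hence $\phi_\theta=g_\theta+\gamma P_1\phi_\theta$. Since $\norm{\phi_\theta}\le1/2$, action $1$ is optimal, and $V^*=Q^*(\cdot,1)=\phi_\theta$.

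In both cases $Q^*$ is constant on the other sheets. The conditional standard deviation of $Y_n^\circ$ is at most $\sigma_0+\norm{\phi_\theta}\le\sigma$. The law of $(Z_n)$, started from $X_0\sim U$, does not depend on $\theta$. Each new action resets the state with probability at least $1/2$, so $t_b$ is bounded by an absolute constant. The stationary state law is $\mu^X=(1-\pi)\sum_{k\ge0}\pi^kUP_1^k\ge(1-\pi)U$, which gives coverage with the stated $p$. These problems therefore belong to the required classes.

Every $UP_1^k$ gives $\D(x_i,\omega h_{(i)})$ the same mass as $U$ does. With $h=h_{(i)}$, \eqref{e:bump} thus gives
\begin{equation}\label{e:info}
\frac{\pi\mu^X[g_i^2]}{\sigma_0^2}\le\frac{L^2h^{2s+d}\big((1+\eta)\cE_h(x_i)+\pi C_1^2V_d\omega^d\big)}{(1-\pi)^3\upsilon}\le\frac{(1+\eta)^2L^2h^{2s+d}\cE_h(x_i)}\upsilon .
\end{equation}
The last inequality holds for small $\pi$, uniformly in $i$, because $\cE_h\ge c_\cE$.

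\textbf{Step 4: the signs cannot all be recovered.} Let the signs be independent and uniform. Consider a level $l$ with scale $h$, at the time
\[
n=\Big\lfloor\frac{2t\upsilon\log(1/h)}{(1+\eta)^5L^2h^{2s+d}}\Big\rfloor .
\]
For $i$ in this level, put $u_{ik}=g_i(X_{k-1})\1\{A_{k-1}=1\}/((1+\eta)\sigma_0)$ and $\mathcal I_i=\sum_{k\le n}u_{ik}^2$. There are $O(h^{-d})$ such $i$, and $u_{ik}^2=O(h^{2s})$. Apply Lemma~\ref{l:markov} with $x=(d+1)\log(1/h)$, and use \eqref{e:info}. With probability $1-O(h)$, all these $i$ satisfy
\begin{equation}\label{e:I}
\mathcal I_i\le2t(1+\eta)^{-2}\cE_h(x_i)\log(1/h)+o(1).
\end{equation}

Condition on the state--action path. Let $\E_0$ denote expectation when the reward signs $\varsigma_k$ are independent and fair. Relative to this law, the rewards collected on bump $i$ have likelihood ratio $\prod_k(1+\theta_iu_{ik}\varsigma_k)$. For small $|u|$ we have $\log(1+u)\ge u-(1+\eta)u^2/2$. For small $h$, Jensen's inequality thus shows that the Bayes error for $\theta_i$ is
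\[
\tfrac12\E_0\min_\pm\prod_k(1\pm u_{ik}\varsigma_k)\ge\tfrac12\exp\Big(-\sqrt{\mathcal I_i}-\tfrac{1+\eta}2\mathcal I_i\Big).
\]
Under \eqref{e:I}, this is at least $h^{t\cE_h(x_i)}$ for small $h$. Given the path, the testing problems for different $i$ are independent. By \eqref{e:many}, for large $l$ any rule recovers all signs of level $l$ with probability at most $e^{-l}+O(2^{-l})$.

An estimator whose error at every point $(x_i,1)$ of this level is below $\beta Lh^s/(1+\eta)$ recovers all these signs. By Borel--Cantelli, a.s.\ this happens at only finitely many levels. By Fubini's theorem, the same is true for some fixed $\theta$. Along the chosen times,
\[
\frac{\beta Lh^s}{(1+\eta)\rho_n}\to\frac{\beta C_\star}{1+\eta}\Big(\frac t{(1+\eta)^5G}\Big)^{\frac s{2s+d}}.
\]
This exceeds any given $c<\beta C_\star$ when $\eta$ is small and $t$ is close to $G$.
\end{proof}

\appendix
\section{Proofs of Lemmas~\ref{l:peak}, \ref{l:pilot} and \ref{l:read}(a)}\label{app:det}
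Constants in this appendix depend only on $(s,d,v_\wedge)$. We begin with a standard inequality of Remez type. For a polynomial $T$, put $\norm T_{z,r}=\max_\alpha r^{|\alpha|}|\partial^\alpha T(z)|$.

\begin{lemma}\label{l:poly}
There are $c_0,C>0$ such that, for $z\in\D$, $r\le r_0$, $b\le c_0r$ and any $\mu$ charging all cells of $\cB(b)$,
\[
\norm T_{z,r}^2\le Cr^{-d}\int_{\D(z,r)}T^2,\qquad
\norm T_{z,r}^2\le Cr^{-d}\sum_{B:\,B\cap\D(z,r)\ne\emptyset}|B|(T^\mu_B)^2 .
\]
\end{lemma}
\begin{proof}
Rescale so that $z=0$ and $r=1$. If the first bound failed, there would be polynomials $T_i$ of norm one and subsets $F_i$ of the unit ball with $|F_i|\ge v_\wedge V_d$ and $\int_{F_i}T_i^2\to0$. Along a subsequence $T_i\to T\ne0$, so $\int_{F_i}T^2\to0$. But the zero set of $T$ is null. For small $\delta>0$, the set $\{|T|\le\delta\}$ therefore occupies volume less than $v_\wedge V_d/2$ in the ball, which is a contradiction.

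On each cell in the second bound, $|T-T^\mu_B|\le C(b/r)\norm T_{z,r}$. Insert this in the first bound and absorb the error term by taking $c_0$ small.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:pilot}]
Let $\Lambda\ge1/c_0$ and $r=\Lambda b$. All sums and maxima are over $\cN_r(z)$. By Lemma~\ref{l:poly}, the map $T\mapsto T^\mu$ is injective, so the minimizer is unique and linear in $y$. Since $T^\mu$ is an orthogonal projection of $y$,
\[
\sum|B|(T^\mu_B)^2\le\sum|B|y_B^2\le Cr^d\max y_B^2 .
\]
Thus $\norm T_{z,r}\le C\max|y_B|$, and $|T(z)-T^\mu_{B_z}|\le C\Lambda^{-1}\max|y_B|$. For $C_0$ large, the linear functional $y\mapsto\Psi^b_\mu[\nu](z)$ therefore has norm at most $1+(1-\gamma)/2\le\gamma^{-1/2}$.

Let $T_z$ be the polynomial of $f$ at $z$. The functional sends $T_z^\mu$ to $T_z(z)=f(z)$. Apply it to $y-T_z^\mu$, and note that every cell involved lies in $\D(z,(\Lambda+4)b)$.
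\end{proof}

\begin{proof}[Proof of Lemmas~\ref{l:peak} and \ref{l:read}(a)]
Rescale so that $h=1$. The volume condition then holds for radii up to $1$. All $o(1)$ terms are uniform and refer to $\omega\to\infty$.

Fix a smooth $\chi_0:\R^d\to[0,1]$ that equals $1$ on $\{|u|\le1/8\}$ and vanishes on $\{|u|\ge1/4\}$. Let $\chi_0^{[l]}$ be its Taylor polynomial of degree $l\le\ell$ at $u$. Treating $|u'-u|\le1$ and $|u'-u|>1$ separately, we get
\begin{equation}\label{e:taylor}
|\chi_0(u')-\chi_0^{[l]}(u')|\le C|u'-u|^a\qquad\text{for all }a\in[l,l+1].
\end{equation}
Hence a fixed dilation of $2\chi_0$, centered at any $z'$, is a function $k_{z'}\in\Sigma(1)$ with $k_{z'}(z')=2$. Since $k_z/2$ is admissible, $\cE_1\le C_\cE$.

\emph{Local bounds.} Let $f$ be admissible for $(z,1)$, and suppose that $\int f^2$ or $\norm{f^\mu}_z^2$ is at most $C_\cE+1$. Let $u\in\D(z,\omega/2)$. The polynomial $T_u$ of $f$ satisfies $|f-T_u|\le3^s$ on $\D(u,3)$. For large $\omega$, Lemma~\ref{l:poly} therefore gives $\norm{T_u}_{u,1}\le C$. It follows that
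\begin{equation}\label{e:local}
|f(u)|\le C,\qquad|f(u')-f(u)|\le C|u'-u|^{s\wedge1}\quad\text{for }u'\in\D(u,1).
\end{equation}
In particular, $f\ge1/2$ on a ball of fixed radius around $z$. This proves Lemma~\ref{l:peak}(a).

\emph{Cutting off.} Let $\chi=\chi_0((\cdot-z)/\omega)$. For $u\in\D(z,\omega/2)$, write $T_u=\sum_{i\le\ell}T_u^{(i)}$, where $T_u^{(i)}$ is homogeneous of degree $i$ in $u'-u$. Let $\chi^{[l]}$ be the Taylor polynomials of $\chi$ at $u$. By \eqref{e:taylor} with $a=s-i$,
\[
\Big|\chi f-\sum_{i\le\ell}\chi^{[\ell-i]}T_u^{(i)}\Big|(u')\le|u'-u|^s+C\sum_{i\le\ell}|u'-u|^i\Big(\frac{|u'-u|}\omega\Big)^{s-i}\le(1+o(1))|u'-u|^s .
\]
For $u\notin\D(z,\omega/2)$ the zero polynomial works, because $|\chi f|(u')\le C(4/\omega)^s|u'-u|^s$. So $\chi f\in\Sigma(1+o(1))$.

\emph{Restoring admissibility.} Let $z'\in\D(z,2e^{-\omega})$. By \eqref{e:local}, $(\chi f)(z')=1+o(1)$. Dividing $\chi f$ by a suitable factor $1+o(1)\ge1$ gives $F\in\Sigma(1)$ with $1-o(1)\le F(z')\le1$. A convex combination $(1-\tau)F+\tau k_{z'}$ with $\tau=o(1)$ is then admissible for $(z',1)$. It is bounded by a constant, vanishes outside $\D(z,\omega)$, and has $L^2$ norm at most $\norm{\chi f}_{L^2}+o(1)$. Taking $z'=z$ and $f$ with $\int f^2\le\cE_1(z)+1/\omega$ proves Lemma~\ref{l:peak}(b).

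\emph{Discretizing.} Let $z'\in B_z$. The previous paragraph and \eqref{e:local} give
\[
\sqrt{\cE_1(z')}\le\norm{\chi f}_{L^2}+o(1)\le\norm{f^\mu}_z+C\omega^{d/2}e^{-(s\wedge1)\omega}+o(1).
\]
So $\norm{f^\mu}_z^2\ge\cE_1(B_z)-o(1)$. This also holds, trivially, for admissible $f$ with $\norm{f^\mu}_z^2>C_\cE+1$. Passing to the closure proves Lemma~\ref{l:read}(a) for $s>1$.

For $s\le1$, the functions $u\mapsto\psi_{z,B_u}$ and $K_{z',1}$ differ by at most $Ce^{-s\omega}$, and both vanish outside $\D(z,2)$. Hence $\norm{\psi_z}_z^2=\cE_1(z')+o(1)$.
\end{proof}

\section{Proofs of Lemmas~\ref{l:markov} and \ref{l:chi}}\label{app:conc}
\begin{proof}[Proof of Lemma~\ref{l:markov}]
Condition on $\cF_n$, which fixes $F$. The pairs $W_k=(Z_{k-1},Z_k)$ form a Markov chain, whose kernel we call $\mathsf P$. As in \cite{W1}, we use Poisson's equation. The function $v=\sum_{i\ge0}(\mathsf P^iF-\bar F)$ satisfies $|v|\le t_b$ and $\mathsf Pv=v-(F-\bar F)$.

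Let $\vartheta=\pm\eta/(3t_b)$ and $g=\vartheta(F-\bar F)/(1+\vartheta v)$. Then
\[
\mathsf P(1+\vartheta v)=(1+\vartheta v)(1-g)\le(1+\vartheta v)e^{-g}.
\]
So $(1+\vartheta v(W_k))\exp(\sum_{n<i<k}g(W_i))$, $k>n$, is a supermartingale. Since $|\vartheta v|\le\eta/3\le1/3$, we get $\E[\exp(\sum_{k=n+1}^{n+m}g(W_k))\,|\,\cF_n]\le2$. With conditional probability at least $1-4e^{-x}$, this sum is at most $x$ for both signs of $\vartheta$. Writing $S=\sum_{k=n+1}^{n+m}F(W_k)$, we then have
\[
\frac S{1+\eta/3}-\frac{m\bar F}{1-\eta/3}\le\frac{3t_bx}\eta,\qquad
\frac{m\bar F}{1+\eta/3}-\frac S{1-\eta/3}\le\frac{3t_bx}\eta .
\]
Rearranging gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:chi}]
We use the method of mixtures \cite{dlP}. Assume $w\ne0$, and abbreviate $S_B=\tilde S_j(B)$ and $N_B=\tilde N_j(B)$. The cells are disjoint, and given $\cF_{k-1}$ the noise $\xi_k$ lies in an interval of length $2H$. By Hoeffding's lemma,
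\[
\E\exp\Big(\sum_B\big(\vartheta_BS_B-\tfrac12H^2\vartheta_B^2N_B\big)\Big)\le1
\]
for every deterministic vector $\vartheta$. Integrate over independent $\vartheta_B\sim N(0,\tau_B)$, where $\tau_B=w_B/(\norm w_\infty H^2m_j\mu_b(B))$. This shows that
\[
\prod_B(1+\tau_BH^2N_B)^{-1/2}\exp\Big(\frac{\tau_BS_B^2}{2(1+\tau_BH^2N_B)}\Big)
\]
has mean at most one. On $\mathcal G_j$ we have $\tau_BH^2N_B\le2w_B/\norm w_\infty\le2$. There, the logarithm of the product is at least $\frac16\sum_B\tau_BS_B^2-\norm w_1/\norm w_\infty$. By Markov's inequality, on $\mathcal G_j$ and outside an event of probability at most $e^{-x}$,
\[
\sum_B\frac{w_BS_B^2}{m_j\mu_b(B)}\le6H^2\big(\norm w_1+x\norm w_\infty\big).
\]
Finally, on $\mathcal G_j$, \eqref{e:mass} gives $M_j(B)^2\le Cb_j^{2s}S_B^2/(m_j\mu_b(B))$.
\end{proof}

\end{document}
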